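# A Height-Independent Spectral Gap for the Borkar–Mitter Process on Nondegenerate Polygonal Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Rates of convergence are obtained for the reversible Markov process on polygonal images that Borkar and Mitter proved to be ergodic. The underlying Arak–Surgailis field may have any finite number of colors. Its color matrix is assumed irreducible, and each type of edge is assumed able to turn, or to branch to both sides around a common third color. When the target is this field, the spectral gap has a positive lower bound independent of the height of the window. As the width grows, the gap tends to $1-1/\sqrt2$, exponentially fast and uniformly in the height. Adding a potential of oscillation $\theta$ costs at most a factor $e^{-\theta}$, and this dependence on $\theta$ is optimal. The proof shows that the maximal correlation between two half-planes decays exponentially. Among color-symmetric fields the assumptions exclude only the colored Poisson line processes, whose gap is zero. Extensions to unbounded potentials, for which the gap can vanish, are also given.

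## 1 Introduction

Arak and Surgailis [1] found a family of planar Markov fields whose samples are colored polygonal mosaics, drawn by the trajectories of a one-dimensional particle system. These polygonal random fields (PRFs) serve as priors in image segmentation. To sample the resulting posteriors, Borkar and Mitter [2] turned the particle system into a Metropolis chain. A rectangular window is shifted by half its width, the particles fill in the uncovered half, and the result is accepted or rejected. Their main result, Theorem 4.2 of [2], says that this chain is reversible and ergodic. It gives no rate.

Later samplers include Schreiber's disagreement loop dynamics for two colors [3] and van Lieshout's dynamics for discrete multi-color fields [4], both shown to converge in total variation. For two colors at low temperature, exponential mixing and perfect simulation are available [3], [5]. For the consistent fields studied here, the closest result is Section 7 of Schreiber [6]. It gives exponential decay of edge correlations for two-color fields whose edges take only two directions. A dual representation of two-color edge correlations appears in [7]. We know of no earlier bound on the spectral gap of the chain of [2], or on the maximal correlation of a consistent isotropic PRF.

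We prove both under the nondegeneracy assumption (A) of Section 2, which allows corners, T-junctions and crossings. When the target is the Arak–Surgailis field, our bound on the gap does not depend on the height of the window and is asymptotically exact for wide windows. For bounded changes of potential we find the worst-case dependence on the oscillation. It is exponential, so no fast mixing is claimed for posteriors based on a large amount of data.

The difficulty is that the retained half of the image passes on every edge that crosses its side. A side of height $h$ is free of edges only with probability $e^{-2h}$, so waiting for this event gives nothing uniform in $h$. Instead, we run the particle system parallel to that side. This shows that the transition semigroup is triangular, with three diagonal blocks that can be estimated separately. Changing the direction of time is an old device, used in [1] for consistency and in [6] to factorize edge correlations. The triangular decomposition and its use with an energy inequality are our contribution.

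Section 2 fixes the notation and the assumption. Section 3 proves the decay of the maximal correlation. Section 4 contains the main result, Theorem 4.2, and Section 5 treats unbounded potentials.

## 2 Preliminaries

Let $J$ be a finite set of at least two colors. An Arak–Surgailis potential $F$ is specified by a symmetric stochastic matrix $p=[[p_{ij}]]$ with zero diagonal, together with nonnegative weights $b(i,j)$, $c(i;j,k)$ and $d(i,j,k,l)$ for corners, T-junctions and crossings. The relations between these are listed in the Appendix. For a bounded open convex set $T$, let $P_T$ be the law of the PRF on $T$ with potential $F$.

**Theorem 2.1** ([1], Theorem 5.1; for reflections see [2], Section 2). *The laws $P_T$ are the restrictions of a single random field on $\mathbb R^2$, whose law is invariant under translations, rotations and reflections.*

Let $\lambda_2$ be the second largest eigenvalue of $p$, and put

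$$\lambda=2(1-\lambda_2),\qquad 
\kappa=\min_{p_{ij}>0}\Big[p_{ij}b(i,j)+\frac14\sum_{k\ne i,j}p_{ik}p_{kj}\min\{c(i;j,k),c(j;i,k)\}\Big].$$

Our nondegeneracy assumption is

**(A)** $\quad\lambda>0$ and $\kappa>0$.

Under (A), define $m>0$ by $1/m=2/\kappa+1/\lambda$.

**Remark 2.1** The condition $\lambda>0$ says that $p$ is irreducible, which is necessary even for ergodicity. The condition $\kappa>0$ holds, for example, if all corner weights are positive. For the two-color Arak field, $\lambda=4$, $\kappa=1$ and $m=4/9$.

We shall use the measure $V(du)=(1+u^2)^{-3/2}du$ on slopes. It satisfies

$$V(\mathbb R)=2,\qquad \int_0^\infty u\,V(du)=1.$$

We also need the martingale representation theorem.

**Theorem 2.2** ([8]; [9], Chapter VIII). *Let $N$ be a marked point process on $[0,h]$ with finitely many points. Take the filtration generated by $N$ and an initial variable $k_0$, and suppose the compensator $\nu$ of $N$ is absolutely continuous in time. Then every square integrable function of $(k_0,N)$ can be written as*

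$$f=E[f\mid k_0]+\int\varphi\,d(N-\nu)$$

*with $\varphi$ predictable. The map $\varphi\mapsto\int\varphi\,d(N-\nu)$ is an isometry for the norm $(E\int\varphi^2d\nu)^{1/2}$.*

## 3 Relaxation of the Particle System

Write points of the plane as $(t,y)$ and regard $t$ as time. A particle has a height, a slope and a type $(i,j)$, where $i$ is the color above it and $j$ the color below. Consider a convex polygon with no vertical side, and start from a uniformly chosen color at its leftmost vertex. Particles move along straight lines, subject to the following events.

(i) *Entrance.* If the upper or lower boundary has slope $v$ and the color next to it is $i$, a particle of slope $u$ pointing into the domain enters at rate $p_{ij}|u-v|V(du)$. The color next to that boundary becomes $j$.

(ii) *Turn.* An $(i,j)$-particle changes its slope from $v$ to $u$ at rate $p_{ij}b(i,j)|u-v|V(du)$.

(iii) *Branching.* An $(i,j)$-particle of slope $v$ splits into an $(i,k)$-particle of slope $\max(u,v)$ and a $(k,j)$-particle of slope $\min(u,v)$. The rate is $p_{ik}p_{kj}\,c\,|u-v|V(du)$, where $c=c(i;j,k)$ if $u<v$ and $c=c(j;i,k)$ if $u>v$.

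(iv) *Pair birth.* At a height $y$ of color $i$, two particles of slopes $u>v$ enclosing color $j$ appear at rate $p_{ij}^2b(i,j)|u-v|V(du)V(dv)\,dy$.

(v) *Exit and collision.* A particle reaching the boundary dies. Two colliding particles die, merge into one that keeps one of their slopes, or cross. The probabilities of these outcomes are multiples of the corresponding weights $b$, $c$ and $d$.

**Theorem 3.1** ([1], Lemma 6.1; [2], Theorem 3.1). *The image drawn by this Markov process in the polygon $T$ has law $P_T$.*

Fix $h>0$. The *trace* $\eta_t$ of the field on $\{t\}\times[0,h]$ consists of the bottom color $k_0$ and a marked point $(y_r,v_r,k_r)$ for each edge crossing this segment. Here $y_r$ is the height of the crossing, $v_r$ its slope and $k_r$ the color above it. Write $k(y)$ for the color just below height $y$.

Let $\pi$ be the law under which $k_0$ is uniform and the marked points, read upwards, form a process $N$ with compensator

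$$\nu(dy,dv,j)=p_{k(y)j}\,V(dv)\,dy. \tag{3.1}$$

Under $\pi$ the colors form a stationary Markov chain with generator $2(p-I)$. Given the heights and colors, the slopes are independent with law $V/2$. The next lemma is essentially contained in [1].

**Lemma 3.1** *The process $\eta_t$ is stationary and Markov, has marginal law $\pi$, and follows (i)–(v) in the strip $0<y<h$.*

*Proof.* Stationarity follows from Theorem 2.1. Enlarge $(0,t)\times(0,h)$ to a hexagon by adding the vertices $(-\delta,h/2)$ and $(t+1,h/2)$. Theorem 3.1 then gives the dynamics on $[0,t]$.

The law of $\eta_0$ does not depend on $\delta$. Along the two sides issuing from $(-\delta,h/2)$, entrances have rate $p_{ij}(1\mp2\delta u/h)^+V(du)$ per unit height. As $\delta\to0$ these rates converge to $p_{ij}V(du)$ in total variation, and the probability of any other event before time $0$ tends to zero. So $\eta_0$ is obtained by running (3.1) upwards and downwards from a uniform color at height $h/2$. Since $p$ is symmetric, its law is $\pi$. ∎

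Let $S_tg(\eta)=E[g(\eta_t)\mid\eta_0=\eta]$. This is a contraction semigroup on $L^2(\pi)$, whose norm and inner product are used throughout this section. By Theorem 2.2, the functions of mean zero split orthogonally as

$$L^2_0(\pi)=L^-\oplus L^0\oplus L^+ .$$

Here $L^0$ consists of the centered functions of $k_0$. The spaces $L^-$ and $L^+$ consist of the integrals $\int\varphi\,d(N-\nu)$ with $\varphi(y,v,j)$ supported on $v<0$ and on $v>0$, respectively. Let $\Pi^-,\Pi^0,\Pi^+$ be the orthogonal projections.

**Lemma 3.2** *The spaces $L^-$ and $L^-\oplus L^0$ are invariant under $S_t$. Moreover,*

$$\|\Pi^0S_t\Pi^0\|=e^{-\lambda t},\qquad \|\Pi^+S_t\Pi^+\|=\|S_t\Pi^-\|.$$

*Proof.* The field is invariant under exchange of the two coordinates. By Lemma 3.1, its restriction to $(0,t)\times(0,h)$ is therefore also drawn by a particle system that uses $y$ as time. This system starts from the trace on the bottom side. Let $\mathcal F_y$ be its filtration.

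The parts of $\eta_0$ and $\eta_t$ up to height $y$ record entrances and exits of the upward system, so they are $\mathcal F_y$-measurable. An integrand that is predictable for either trace is thus $(\mathcal F_y)$-predictable.

The points of $\eta_0$ with slope $v>0$ are exactly the entrances through the left side. Their velocity in the upward system is $u=1/v$. By (i), their $(\mathcal F_y)$-intensity is $p_{k(y)j}|u|V(du)$. The substitution $u=1/v$ turns $|u|V(du)$ into $V(dv)$. Hence, on $\{v>0\}$, the compensator of $\eta_0$ in the larger filtration $(\mathcal F_y)$ is still (3.1). The same holds for $\eta_t$ on $\{v<0\}$, since those points are the entrances through the right side.

Let $f\in L^+$ and $g\in L^-$. It follows that $f(\eta_0)$ and $g(\eta_t)$ are terminal values of square integrable $(\mathcal F_y)$-martingales that start from zero. These martingales are compensated sums of jumps, and they have no jump time in common. They are therefore orthogonal to each other. They are also orthogonal to every $\mathcal F_0$-measurable variable, and both bottom colors are $\mathcal F_0$-measurable. Consequently

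$$\langle f,S_tg\rangle=E\,f(\eta_0)g(\eta_t)=0$$

whenever $(f,g)$ lies in $L^+\times L^-$, $L^+\times L^0$ or $L^0\times L^-$. This proves the two invariance statements.

Along the bottom side the color is a Markov chain with generator $2(p-I)$. Thus $\Pi^0S_t\Pi^0$ acts as $e^{2t(p-I)}$ on centered functions and has norm $e^{-\lambda t}$.

Finally, let $R$ be the unitary operator that changes the sign of every slope. It exchanges $L^+$ and $L^-$. Reflection in the vertical line with abscissa $t/2$ gives $S_t^*=RS_tR$. Hence $(\Pi^+S_t\Pi^+)^*=R\,\Pi^-S_t\Pi^-R$, and $\Pi^-S_t\Pi^-=S_t\Pi^-$ by invariance. ∎

It remains to estimate $S_t$ on $L^-$. Let $\eta^{r,u}$ be the trace $\eta$ with $v_r$ replaced by $u$, and define

$$D(f)=\int\pi(d\eta)\sum_r\int V(du)\,|u-v_r|\,\big(f(\eta^{r,u})-f(\eta)\big)^2\in[0,\infty].$$

**Lemma 3.3** *For $g\in L^2(\pi)$ and $t\ge 0$,*

$$\|g\|^2-\|S_tg\|^2\ \ge\ \kappa\int_0^tD(S_sg)\,ds .$$

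*Proof.* First let $g$ be bounded and Borel, and put $g_s=S_{t-s}g$. The dynamics define $g_s$ at every state, including states with two particles at the same height. Let $M_s$ be the right-continuous martingale $E[g(\eta_t)\mid\eta_{s'},\,0\le s'\le s]$. By the strong Markov property, $M_\tau=g_\tau(\eta_\tau)$ a.s. for every stopping time $\tau\le t$. Also,

$$\|g\|^2-\|S_tg\|^2=E(M_t-M_0)^2\ge E\sum_{s\le t}(M_s-M_{s-})^2 .$$

Keep only the turns and branchings in this sum, and let $q(\eta,d\eta')$ be their rate kernel. For almost every $s$ we have $M_{s-}=g_s(\eta_s)$ and $\eta_{s-}=\eta_s$. The compensation formula gives

$$\|g\|^2-\|S_tg\|^2\ge\int_0^tds\int\pi(d\eta)\int q(\eta,d\eta')\big(g_s(\eta')-g_s(\eta)\big)^2. \tag{3.2}$$

Turns of a particle of type $(i,j)$ contribute its term in $D(g_s)$, multiplied by $p_{ij}b(i,j)$.

For branchings with middle color $k$, replace $c$ in (iii) by $\min\{c(i;j,k),c(j;i,k)\}$. The measure $\pi(d\eta)|u-v_r|V(du)$ on triples $(\eta,r,u)$ is invariant under

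$$(\eta,r,u)\mapsto(\eta^{r,u},r,v_r),$$

and these two triples produce the same branched state $\eta'$. We may therefore average the integrand over the two triples. The average satisfies

$$\tfrac12\big(g_s(\eta')-g_s(\eta)\big)^2+\tfrac12\big(g_s(\eta')-g_s(\eta^{r,u})\big)^2\ge\tfrac14\big(g_s(\eta^{r,u})-g_s(\eta)\big)^2 .$$

By the definition of $\kappa$, the right side of (3.2) is at least $\kappa\int_0^tD(g_s)\,ds$.

The measure defining $D$ gives no mass to triples for which $\eta$ or $\eta^{r,u}$ lies in a given $\pi$-null set. Hence $D$ is lower semicontinuous on $L^2(\pi)$, by Fatou's lemma along a.e. convergent subsequences. Approximating a general $g$ by bounded functions and applying Fatou's lemma in $s$ completes the proof. ∎

The form $D$ vanishes on every function that ignores the slopes, so it cannot control all of $L_0^2(\pi)$. It does control $L^-$.

**Lemma 3.4** *If $f\in L^-$, then $D(f)\ge2\|f\|^2$.*

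*Proof.* Write $f=\int\varphi\,d(N-\nu)$. Fix the trace below height $y$ and place a point $(y,v,j)$. Let $\bar f(y,v,j)$ be the average of $f$ over the part above $y$, generated by (3.1) from the color $j$. The law of this upper part does not depend on $v$. The compensation formula and Jensen's inequality therefore give

$$D(f)\ge E\int_0^hdy\sum_jp_{k(y)j}\iint|u-v|\big(\bar f(y,u,j)-\bar f(y,v,j)\big)^2V(du)V(dv).$$

Consider the martingale of conditional expectations of $f$ given the trace up to height $y$. At a point $(y,v,j)$ its value is $\bar f(y,v,j)$ and its jump is $\varphi(y,v,j)$. So $\bar f-\varphi$ equals its left limit almost everywhere, and this does not depend on $v$. We may thus replace $\bar f$ by $\varphi$ in the last display.

Now keep only the pairs $u,v$ of opposite signs. If $v<0<u$, then $\varphi(y,u,j)=0$ and $|u-v|\ge u$. Hence

$$D(f)\ge2\Big(\int_0^\infty u\,V(du)\Big)E\int\varphi^2d\nu=2\|f\|^2. \qquad ∎$$

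**Theorem 3.2** *Assume (A). For every $h>0$ and $t\ge0$, the norm of $S_t$ on $L_0^2(\pi)$ is at most $3e^{-mt}$. If $X$ and $Y$ are square integrable functions of the field in two disjoint open half-planes at distance $t$, then*

$$|\operatorname{Cov}(X,Y)|\le3e^{-mt}\sqrt{\operatorname{Var}X\,\operatorname{Var}Y}.$$

*Proof.* Let $g\in L^-$ and $a(t)=\|S_tg\|^2$. Since $L^-$ is invariant and $a$ is nonincreasing, Lemmas 3.3 and 3.4 give

$$a(s)-a(t)\ge2\kappa(t-s)\,a(t),\qquad s<t.$$

Thus $a(t)\le(1+2\kappa t/n)^{-n}a(0)$ for every $n$, and $\|S_t\Pi^-\|\le e^{-\kappa t}$.

Now take $g\in L_0^2(\pi)$ with $\|g\|=1$. Put $t_1=mt/\kappa$ and $t_2=mt/\lambda$, so that $2t_1+t_2=t$. Let

$$g_1=(\Pi^-+\Pi^0)S_{t_1}g,\qquad g_2=\Pi^-S_{t_2}g_1 .$$

Both have norm at most $1$. The invariance statements of Lemma 3.2 give

$$S_tg=S_{t_1+t_2}(\Pi^+S_{t_1}\Pi^+g)+S_{t_1}(\Pi^0S_{t_2}\Pi^0g_1)+S_{t_1}g_2 .$$

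By Lemma 3.2 and the first paragraph, each of the three terms has norm at most $e^{-mt}$.

For the second assertion, use Theorem 2.1 to place the half-planes to the left of abscissa $0$ and to the right of abscissa $t$. By martingale convergence we may assume that $X$ and $Y$ depend on bounded regions. After a vertical translation, these lie in a strip $0<y<h$. The Markov property in Lemma 3.1 gives

$$\operatorname{Cov}(X,Y)=\operatorname{Cov}\big(E[X\mid\eta_0],E[Y\mid\eta_t]\big),$$

and the first assertion applies whatever the value of $h$. ∎

## 4 Spectral Gap of the Process of Polygonal Random Fields

Let $T=(0,2\Delta)\times(0,h)$ and write $P=P_T$. Let $\xi_t$ be the image seen in $T+(t,0)$, translated back to $T$. Theorem 4.1 of [2] states that this process is ergodic. Theorem 3.2 immediately supplies a rate.

**Theorem 4.1** *Assume (A). For $t\ge2\Delta$, the correlation between any square integrable functions of $\xi_0$ and of $\xi_t$ is at most $3e^{-m(t-2\Delta)}$ in absolute value.*

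Let $H=F+G$, where $G$ is real-valued and measurable and $e^{-G}$ is $P$-integrable. We do not require $G$ to be additive. The PRF with potential $H$ has law

$$P_H=wP,\qquad w=e^{-G}\Big/\int e^{-G}dP .$$

The chain $\{Z_n\}$ of [2] moves as follows. From $\omega$ it chooses a sign at random and proposes $\omega'$ from the law of $\xi_{\pm\Delta}$ given $\xi_0=\omega$. It accepts the proposal with probability $\exp(-(G(\omega')-G(\omega))^+)$.

Denote its kernel by $K_H$, so that $K_F$ is the proposal kernel. The measure $P(d\omega)K_F(\omega,d\omega')$ is symmetric by stationarity, and hence $K_H$ is self-adjoint on $L^2(P_H)$. Its spectral gap is

$$\gamma(T,H)=1-\|K_H\|_{L_0^2(P_H)} .$$

**Theorem 4.2** *Assume (A). The following hold for all $\Delta>0$ and $h>0$.*

*(a) The gap for the target $P$ satisfies*

$$\max\Big\{\frac12\Big(3+\frac2{m\Delta}\Big)^{-2},\ 1-\frac1{\sqrt2}-\frac5{e^{m\Delta}-1}\Big\}\ \le\ \gamma(T,F)\ \le\ 1-\frac1{\sqrt2}-\frac{e^{-\lambda\Delta}}4 .$$

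*(b) If $\sup G-\inf G\le\theta$, then $\gamma(T,H)\ge e^{-\theta}\gamma(T,F)$. If in addition $Z_0$ has law $P$, then*

$$\|\operatorname{Law}(Z_n)-P_H\|_{TV}\le\tfrac12e^{\theta/2}\big(1-e^{-\theta}\gamma(T,F)\big)^n .$$

*(c) The infimum of $\gamma(T,H)$ over all measurable $G$ with $\sup G-\inf G\le\theta$ is at most $e^{-\theta}$.*

*Proof.* (a) Let $f\in L_0^2(P)$ have norm $1$, and put $C_n=E\,f(\xi_0)f(\xi_{n\Delta})$. Then $\langle f,K_Ff\rangle=C_1$, so $\gamma(T,F)=1-\sup_f|C_1|$. By Theorem 4.1,

$$|C_n|\le3e^{-m(n-2)\Delta},\qquad n\ge2 .$$

Choose $\sigma=\pm1$ with $\sigma C_1=|C_1|$. The triangle inequality for the sequence $\sigma^kf(\xi_{k\Delta})$, $0\le k\le n$, gives

$$1-|C_n|\le n^2(1-|C_1|).$$

For $n=2+\lceil2/(m\Delta)\rceil$ we have $|C_n|\le3e^{-2}<1/2$. This proves the first lower bound.

For the second we adapt Fejér's argument on nonnegative trigonometric polynomials (compare [10]). The sequence $C_n$ is a summable covariance sequence, so its spectral density is nonnegative:

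$$1+2\sum_{n\ge1}C_n\cos n\alpha\ge0\qquad\text{for all }\alpha .$$

At $\alpha=\pi/4$ and $\alpha=3\pi/4$ the term $n=2$ vanishes. These two values yield

$$\sqrt2\,|C_1|\le1+2\sum_{n\ge3}|C_n|\le1+\frac6{e^{m\Delta}-1},$$

and the bound follows because $3\sqrt2<5$.

For the upper bound, let $\chi$ be an eigenvector of $p$ for $\lambda_2$, with mean $0$ and variance $1$ under the uniform law. Let $\chi_l$ be its value on the color at $(l\Delta,h/2)$. Then $E\chi_k\chi_l=z^{|k-l|}$ with $z=e^{-\lambda\Delta}$. The variable $\chi_0+\sqrt2\chi_1+\chi_2$ is a.s. a function of $\xi_0$. After normalization it has

$$C_1=\frac{2\sqrt2+5z+2\sqrt2z^2+z^3}{4+4\sqrt2z+2z^2}
=\frac1{\sqrt2}+\frac{z(1+\sqrt2z+z^2)}{4+4\sqrt2z+2z^2}\ge\frac1{\sqrt2}+\frac z4 .$$

(b) We apply the comparison argument of Holley and Stroock [11] at both ends of the spectrum. For the stationary chain put

$$\mathcal E_H^\pm(f)=\langle f,(I\pm K_H)f\rangle_{P_H}=\tfrac12E\big(f(Z_0)\pm f(Z_1)\big)^2 .$$

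Then $\gamma(T,H)$ is the largest constant $\gamma$ such that $\mathcal E^\pm_H(f)\ge\gamma\operatorname{Var}_{P_H}f$ for all $f$ and both signs. Discarding the rejected moves gives

$$\mathcal E_H^\pm(f)\ge\frac12\iint\min\{w(\omega),w(\omega')\}\big(f(\omega)\pm f(\omega')\big)^2P(d\omega)K_F(\omega,d\omega'). \tag{4.1}$$

Therefore

$$\mathcal E_H^\pm(f)\ge(\inf w)\,\gamma(T,F)\operatorname{Var}_Pf\ge\frac{\inf w}{\sup w}\,\gamma(T,F)\operatorname{Var}_{P_H}f .$$

This proves the bound on the gap. The total variation bound follows from the Cauchy–Schwarz inequality, since

$$\|dP/dP_H-1\|^2_{L^2(P_H)}=\int w^{-1}dP-1\le e^\theta .$$

(c) Consider the images that have no edge in the left half of $T$ and at least one edge in the right half. This set has positive probability and no atoms. Let $B$ be a subset of it of small positive probability, and let $G=0$ on $B$ and $G=\theta$ elsewhere.

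A proposal from $B$ has either an edge in its left half or no edge in its right half. It therefore lies outside $B$ and is accepted with probability $e^{-\theta}$. Testing $\mathcal E_H^-$ with $1_B$ gives

$$\gamma(T,H)\le e^{-\theta}/(1-P_H(B)).$$

Now let $P(B)\to0$. ∎

**Remark 4.1** For thin windows, the order $\Delta^2$ in (a) is correct up to a logarithm. Let $h\ge1$ and $\Delta\le1/2$, and let $f$ be the integral of $\chi$ along the left side of $T$. The values of $\chi$ at two points a distance $s$ apart have covariance $e^{-\lambda s}$. Thus $\operatorname{Var}_Pf$ is at least a constant times $h$, whereas

$$\mathcal E_F^-(f)\le2h\int_0^\infty\big(e^{-\lambda s}-e^{-\lambda\sqrt{s^2+\Delta^2}}\big)ds\le2h\lambda\int_0^\infty e^{-\lambda s}\min\Big\{\Delta,\frac{\Delta^2}{2s}\Big\}ds .$$

Hence $\gamma(T,F)=O(\Delta^2\log(1/\Delta))$.

**Remark 4.2** A Metropolis chain that proposes an entirely new sample of $P$ at each step trivially has gap at least $e^{-\theta}$. Theorem 4.2 shows that, for $\Delta\ge1$, retaining half of the image weakens this guarantee only by a constant factor, however many edges cross the window.

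When all colors play the same role, assumption (A) is also necessary.

**Theorem 4.3** *Suppose the weights are invariant under all permutations of $J$. Then either (A) holds, or the field is a colored Poisson line process and $\gamma(T,F)=0$ for every window $T$.*

*Proof.* Here $p$ is irreducible and $b$ and $c$ are constants. If $\kappa=0$, then $b=0$, and either $c=0$ or $|J|=2$. Particles then only enter, cross and exit, so the edges make up the lines of a Poisson process.

Take a nonzero smooth function $\psi$ with compact support in $(0,h)$. Let $\delta\Delta$ be smaller than the distance from this support to $\{0,h\}$. Put

$$f(\xi_0)=\sum_r\psi(y_r)1\{|v_r|<\delta\},$$

where the sum is over the points of $\eta_0$. Then $f(\xi_\Delta)$ is the same sum with $\psi(y_r+v_r\Delta)$ in place of $\psi(y_r)$. The pairs $(y_r,v_r)$ form a Poisson process of intensity $dy\,V(dv)$, so

$$\operatorname{Var}_Pf=V((-\delta,\delta))\int\psi^2,\qquad 2\mathcal E^-_F(f)\le V((-\delta,\delta))\,\delta^2\Delta^2\int(\psi')^2 .$$

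Letting $\delta\to0$ gives $\gamma(T,F)=0$. ∎

**Examples of $H$.** These are the three examples of [2], considered under (A).

1) Suppose that $n$ values $x_l=\phi(\omega(z_l))+\text{noise}$ are observed, with independent $N(0,\sigma^2)$ errors. Theorem 4.2(b) applies with
$$\theta=\frac1{2\sigma^2}\sum_{l=1}^n\max_{i,j}\big[(x_l-\phi(i))^2-(x_l-\phi(j))^2\big].$$
The gap is bounded below uniformly over all windows with $\Delta\ge1$ that contain the sites $z_l$.

2) Suppose that a Poisson process of intensity $\phi(\omega(\cdot))>0$ is observed and has $n$ points. Theorem 4.2(b) applies with
$$\theta=|T|(\max\phi-\min\phi)+n\log(\max\phi/\min\phi).$$

3) The total turn, which sums the absolute angles between segments meeting at a node, is unbounded. It is treated in the next section.

## 5 Extensions to Unbounded Potentials

For unbounded $G$ we obtain a rate from the tails of $w$. The method is that of weak Poincaré inequalities [12], [13].

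**Theorem 5.1** *Assume (A), and let $\gamma_0$ be the lower bound in Theorem 4.2(a), which does not depend on $h$. Let $G$ be real-valued with $e^{-G}$ integrable. For $0<w_0\le1\le w_1$ and measurable $0\le f\le1$,*

$$\Big\|K_H^nf-\int f\,dP_H\Big\|^2_{L^2(P_H)}\le\exp\Big(-\frac{2\gamma_0w_0\,n}{w_1}\Big)+\frac{8w_1}{\gamma_0}P(w<w_0)+8P_H(w>w_1).$$

*Proof.* Norms below are those of $L^2(P_H)$. Let $|g|\le1$ and $\int g\,dP_H=0$. Then

$$\|g\|^2\le\int\Big(g-\int g\,dP\Big)^2w\,dP\le w_1\operatorname{Var}_Pg+4P_H(w>w_1).$$

By Theorem 4.2(a) and (4.1),

$$\gamma_0\operatorname{Var}_Pg\le\mathcal E_F^\pm(g)\le w_0^{-1}\mathcal E_H^\pm(g)+4P(w<w_0).$$

Thus $\|g\|^2\le\alpha\,\mathcal E_H^\pm(g)+\beta$ for both signs, where

$$\alpha=\frac{w_1}{\gamma_0w_0}\ge1,\qquad\beta=\frac{4w_1}{\gamma_0}P(w<w_0)+4P_H(w>w_1).$$

Apply this inequality to $(g+K_Hg)/2$ with the minus sign and to $(g-K_Hg)/2$ with the plus sign. Adding the results gives

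$$\|g\|^2+\|K_Hg\|^2\le\alpha\big(\|g\|^2-\|K_Hg\|^2\big)+4\beta .$$

Equivalently,

$$\|K_Hg\|^2-2\beta\le\frac{\alpha-1}{\alpha+1}\big(\|g\|^2-2\beta\big).$$

Iterate from $g=f-\int f\,dP_H$ and use $(\alpha-1)/(\alpha+1)\le e^{-2/\alpha}$. ∎

The bound can be made arbitrarily small by choosing $w_1$ large, then $w_0$ small, then $n$ large. A spectral gap cannot be expected in this generality, as the third example shows.

**Theorem 5.2** *Suppose $b(i,j)>0$ whenever $p_{ij}>0$, and let $G$ be the total turn. Then $\gamma(T,H)=0$ for every window $T$.*

*Proof.* We use two properties of $G$. It vanishes on images without nodes, and it is at least $\pi/3$ times the number of corners with angle in $[\pi/3,2\pi/3]$.

Let $B_n$ be the set of images with no nodes and exactly $n$ edges, such that the line carrying the $r$-th edge stays within $h/(4(n+1))$ of the height $rh/(n+1)$ for $-\Delta\le t\le3\Delta$. These sets are disjoint and have positive probability, so $0<P_H(B_n)\to0$. We show that the acceptance probability tends to zero uniformly on $B_n$. Testing $\mathcal E_H^-$ with $1_{B_n}$ then proves the theorem.

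By reflection it suffices to consider a shift to the right. The new half is drawn by running the particle system for time $\Delta$ from $n$ particles. For large $n$ their slopes are at most $1$ in absolute value. Let $N_s$ be the number of particles at time $s$. We claim that, uniformly on $B_n$,

$$\int_0^\Delta N_s\,ds\to\infty\quad\text{in probability.} \tag{5.1}$$

Call the events (i)–(iv) spontaneous. Only these create new lines, at most two each. With $u=\tan\alpha'$ and $v=\tan\alpha$,

$$|u-v|V(du)=\sqrt{1+v^2}\,|\sin(\alpha'-\alpha)|\,d\alpha'. \tag{5.2}$$

Together with the last relation in the Appendix, this shows that the direction of each new line has conditional density at most $1$. It also shows that the original particles produce spontaneous events at total rate at most $Cn$, where $C$ depends only on the weights.

Fix $L>0$ and $\varepsilon>0$, and choose an integer $M>2CL/\varepsilon$. Then choose $R$ so that, with probability at least $1-\varepsilon$, the first $M$ spontaneous events create only slopes in $[-R,R]$. Stop at the $M$-th event or at the first slope outside this interval, whichever comes first. Until then the total rate is $Cn+O(1)$ or less, hence at most $2Cn$ for large $n$. By Markov's inequality, the following therefore has probability at least $1-2\varepsilon$: fewer than $M$ spontaneous events occur in $[0,L/n]$, and all their slopes lie in $[-R,R]$.

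On this event each new line meets at most $2RL/h+2$ original lines during $[0,L/n]$. An original particle leaves its line only by turning or by meeting a new line. So $N_s\ge n/2$ on $[0,L/n]$ for large $n$, and the integral in (5.1) is at least $L/2$. This proves (5.1).

Let $Q$ count the turns through an angle in $[\pi/3,2\pi/3]$ up to time $\Delta$, and let $\Lambda$ be its compensator at that time. By (5.2),

$$\Lambda\ge\Big(\min_{p_{ij}>0}p_{ij}b(i,j)\Big)\int_0^\Delta N_s\,ds .$$

The exponential supermartingale of a counting process gives $E\exp(-Q+(1-e^{-1})\Lambda)\le1$. Hence $Q\to\infty$ in probability, uniformly on $B_n$. The acceptance probability is at most $Ee^{-\pi Q/3}$, which tends to zero. ∎

## Appendix

The weights of [1] satisfy the following relations (see also the Appendix of [2]). Adjacent colors are always distinct. The symmetry conditions are

$$b(i,j)=b(j,i),\qquad c(i;j,k)=c(i;k,j),\qquad d(i,j,k,l)=d(j,k,l,i)=d(k,j,i,l).$$

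The outcomes of a collision have total probability one:

$$b(i,j)+\sum_{l\ne i}d(i,j,i,l)\,p_{il}^2=1,$$

$$\big(c(i;j,k)+c(j;i,k)\big)p_{ij}+\sum_{l\ne i,j}d(i,k,j,l)\,p_{il}p_{jl}=1 .$$

Branchings to the two sides of an edge have equal total weight:

$$\sum_{k\ne i,j}\big(c(i;j,k)-c(j;i,k)\big)p_{ik}p_{jk}=0 .$$

The length and area terms of $F$ are determined by these weights.
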